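# Global Convergence of Fisher-Preconditioned Zeroth-Order Optimization for Learning Unitaries on Optical Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a global convergence theorem for ZO-F2, a zeroth-order (ZO) method that preconditions its perturbations with an estimated Fisher information matrix (FIM). The task is to learn an $N\times N$ unitary from isotropic data, using a universal optical mesh whose $N^2$ phases are driven through an unknown smooth, well-conditioned control map. Suppose that training starts from a small random perturbation of any point where the smallest FIM eigenvalue is at least $\lambda_0$. Then, for every target, ZO-F2 with suitable hyperparameters reaches error $\epsilon$ with probability $1-\delta$ in $\mathrm{poly}(N,1/\lambda_0,1/\epsilon,1/\delta)$ steps, even with inverse-polynomial readout errors.

Two lower bounds on the Clements mesh show what the FIM contributes. First, there are targets and polynomially conditioned starts from which unpreconditioned small-step descent stays trapped forever. Second, with unknown phase offsets and finite readout precision, a fixed permutation target costs every loss-based method exponentially many queries. In the same setting, an FIM-based warm-up followed by ZO-F2 needs polynomially many.

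## 1 Introduction

Optical neural networks realize their weight matrices with meshes of interferometers [1, 2]. The standard meshes [3, 4] have $d=N^2$ phase shifters, exactly the dimension of the unitary group $\mathrm U(N)$. On a fabricated chip, the internal fields are hidden and the map from control signals to phases is uncertain. This makes zeroth-order (ZO) optimization a natural way to train the chip.

Sawada, Hikima, and Niwa [5], building on [6], introduced ZO-F2. It estimates the Fisher information matrix (FIM) from output vectors and uses it to approximate the natural gradient [7]. In their experiments, which include a network of Clements meshes, it compares favorably with the plain method ZO-I and the Hessian-based methods ZO-H1 and ZO-H2. Their convergence theorem reaches a stationary point, assumes a lower bound on the preconditioner, and gives the same order of complexity as plain ZO optimization. Two questions therefore remain. Does the method actually train the hardware? Can the FIM achieve something that the loss alone cannot?

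This paper answers both questions for the task of learning a unitary matrix. Table 1 compares the guarantees.

Table 1: Existing results and our result on configuring a mesh.

| Results | [3, 4] | [8–10] | [11] | [5] | This paper |
|---|---|---|---|---|---|
| Procedure | factorization | dedicated calibration sequence | gradient methods | ZO-F2 | ZO-F2 |
| Model | known mesh | mesh of known layout | simulated mesh | smooth black box | mesh with unknown control map |
| Outcome | any target | configured or calibrated mesh | numerical study | stationary point | any target, from a nonsingular start |

We make three contributions.

**Conditioning of the FIM (Subsection 3.1):** The smallest FIM eigenvalue of a mesh is at least a fixed power of its distance from a singular set, up to a polynomial in $N$. That set has codimension two. The FIM is polynomially conditioned at a Haar-random unitary, although it is exponentially ill-conditioned at uniformly random phases.

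**Global convergence (Subsection 3.2):** From a slightly randomized, polynomially conditioned start, the unmodified full-matrix ZO-F2 reaches every target in polynomially many steps. There is no overparameterization and no assumption on the later iterates.

**Separations (Subsection 3.3):** Without preconditioning, such a start can lead to a spurious local minimum. On an uncalibrated chip read with finite precision, access to the outputs is exponentially more powerful than access to losses, gradients, and Hessians.

## 2 Black-box training of optical meshes

Throughout, $N\ge2$ and $d=N^2$. The letters $c,C$ denote positive absolute constants, and distances between matrices are in the Frobenius norm.

### 2.1 Universal meshes

Wires are numbered $1,\dots,N$ from top to bottom. A Mach–Zehnder interferometer (MZI) with internal phase $\beta$ and external phase $\chi$ has the transfer matrix

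$$T(\beta,\chi)=B^*\begin{pmatrix}e^{\mathrm i\beta}&0\\0&1\end{pmatrix}B\begin{pmatrix}e^{\mathrm i\chi}&0\\0&1\end{pmatrix}=e^{\mathrm i\beta/2}\begin{pmatrix}\cos\frac\beta2&-\sin\frac\beta2\\ \sin\frac\beta2&\cos\frac\beta2\end{pmatrix}\begin{pmatrix}e^{\mathrm i\chi}&0\\0&1\end{pmatrix},\tag1$$

where $B=2^{-1/2}\begin{pmatrix}1&\mathrm i\\ \mathrm i&1\end{pmatrix}$ is a balanced coupler. The setting $\beta=0$ is the *bar* state and $\beta=\pi$ is the *cross* state.

A mesh has $M=N(N-1)/2$ MZIs followed by $N$ output phases:

$$U(\phi)=\mathrm{diag}(e^{\mathrm i\psi_1},\dots,e^{\mathrm i\psi_N})\,T_M\cdots T_1,\qquad\phi=(\beta,\chi,\psi)\in\mathbb R^d.\tag2$$

Here $T_k$ acts as $T(\beta_k,\chi_k)$ on wires $w_k,w_k+1$. We write $c_k=\cos(\beta_k/2)$ and $s_k=\sin(\beta_k/2)$.

Let *path* $j$ start on wire $j$ and change wire at every MZI that it meets. We call the mesh *universal* if every two paths cross exactly once. This includes the Reck mesh [3] and the Clements mesh [4]. The latter has $N$ layers, and layer $l$ has an MZI on each pair $(w,w+1)$ with $w\equiv l\pmod2$.

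**Assumption 2.1** (black box)**.** The device computes

$$f(x,\theta)=\mathcal U(\theta)x,\qquad\mathcal U(\theta)=Q_{\rm out}\,U(\Phi(\theta))\,Q_{\rm in},$$

for a universal mesh and unknown unitaries $Q_{\rm in},Q_{\rm out}$. The unknown control map $\Phi:\mathbb R^d\to\mathbb R^d$ is $C^2$. Everywhere, the singular values of $D\Phi$ lie in $[1/\Lambda,\Lambda]$ and $\|D^2\Phi\|\le\Lambda$. Each evaluation of $f$ has a readout error of norm at most $\nu$, which may depend on everything drawn so far.

The map $\Phi$ can describe phase offsets, nonlinear responses, and crosstalk. We call the device *ideal* if $\Phi$, $Q_{\rm in}$, $Q_{\rm out}$ are identities and $\nu=0$.

**Assumption 2.2** (isotropic data)**.** The training pairs are $(x,Vx)$ for a target $V\in\mathrm U(N)$. The inputs satisfy $\|x\|^2=N$ and $\mathbb E[xx^*]=I$. The per-sample loss is $\frac12\|f(x,\theta)-Vx\|^2$.

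An example is the *basis data* $\{\sqrt N e_j\}_{j=1}^N$. Regard complex matrices as a real Euclidean space and put $J=D\mathcal U(\theta)$. The full-batch loss and the FIM are then

$$\mathcal L(\theta)=\tfrac12\|\mathcal U(\theta)-V\|_F^2,\qquad F(\theta)=J^{\mathsf T}J.\tag3$$

### 2.2 ZO-F2

We recall Algorithm 1 of [5]. It starts with $W_0=\hat G_0=I_d$. Step $t$ draws a uniform mini-batch $\mathcal D_t$ and $q\ge2$ independent vectors $u_i\sim\mathcal N(0,I_d)$, and evaluates $f$ at $\theta_t\pm\mu W_tu_i$. Let $\ell_i$ and $y_i(x)$ be the resulting central difference quotients of the mini-batch loss and of the output. The estimators are

$$\hat g_t=\frac1q\sum_i\ell_iW_tu_i,\qquad\hat G_t^{\rm agg}=\frac1{q(q-1)}\sum_{i\ne j}\mathbb E_{x\sim\mathcal D_t}\!\left[\mathrm{Re}\,y_i(x)^*y_j(x)\right]u_iu_j^{\mathsf T}.$$

The updates are $\theta_{t+1}=\theta_t-\eta\hat g_t$ and

$$\begin{aligned}H_t&=\mathrm{clip}\big((1-\alpha)\hat G_t+\alpha\hat G_t^{\rm agg}\big),&L_tL_t^{\mathsf T}&=\gamma W_t^{\mathsf T}W_t+H_t,\\ W_{t+1}&=W_tL_t^{-\mathsf T},&\hat G_{t+1}&=L_t^{-1}H_tL_t^{-\mathsf T}.\end{aligned}\tag4$$

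Here clip raises all eigenvalues below $\tau$ to $\tau$, and $L_t$ is a Cholesky factor. ZO-I keeps $W_t=I_d$.

### 2.3 Existing results for meshes

A known ideal mesh can be programmed by factorizing the target [3, 4]. Self-configuration and calibration procedures [8–10] handle physical meshes by adjusting MZIs in an order dictated by the layout. Our convergence theorem concerns a general-purpose optimizer, which is given neither the layout nor $\Phi$.

Pai et al. [11] observed that uniformly random phases give banded unitaries and slow training. They proposed Haar initialization, whose phase distribution is described in [12]. The banding is studied further in [13].

The loss (3) has no spurious local minima as a function on $\mathrm U(N)$ [14], and its gradient flow there is explicitly solvable [15]. Transferring such facts to a parameterization usually requires a Jacobian that is surjective everywhere, as in [16]. Meshes violate this condition. A related result on the absence of poor local minima concerns matrix product states [17].

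Our proofs use several known ideas. Mesh phases are coordinates on a Schubert cell [18]. Bounding a condition number through the distance to a singular set, and then through tube volumes, is a classical strategy [19]. We combine these with two-time-scale stochastic approximation [20]. The loss-only lower bound is a barren-plateau argument in the style of [21].

## 3 Our results

### 3.1 Conditioning of the FIM

Define the *singular set* as the set of unitaries realized with some MZI in the bar or cross state:

$$\Sigma=\{U(\phi):\sin\beta_k=0\text{ for some }k\}.$$

**Theorem 3.1** (conditioning)**.** *For every ideal universal mesh, the following hold.*

*(a) $\Sigma$ has dimension at most $d-2$. It is the zero set in $\mathrm U(N)$ of a polynomial of degree at most $N^4$ in the entries and their conjugates. For all $\phi$,*

$$\lambda_{\min}(F(\phi))\ge c\,\big(\mathrm{dist}(U(\phi),\Sigma)/N\big)^8.\tag5$$

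*(b) For Haar-random $U$, we have $\Pr[\mathrm{dist}(U,\Sigma)\le\rho]\le N^C\rho^2$.*

*(c) For $\phi$ uniform on $[0,2\pi)^d$, we have $\mathbb E\,\lambda_{\min}(F(\phi))\le(2N-1)2^{1-N}$.*

Appendix A gives the proof. The main point of (5) is that its exponent does not grow with the depth of the mesh. Recovering the MZIs one after another could amplify an error at every layer. We avoid this by describing all intermediate unitaries through a single triangular matrix.

### 3.2 Convergence analysis

**Theorem 3.2** (global convergence)**.** *There are absolute constants $C_0,C_1,C_2$ with the following property. Suppose that Assumptions 2.1 and 2.2 hold, with any target $V$. Let $\epsilon,\delta,\lambda_0\in(0,1]$, and let $\bar\theta$ satisfy $\lambda_{\min}(F(\bar\theta))\ge\lambda_0$. Draw $\theta_0$ uniformly from the ball around $\bar\theta$ of radius $0<r\le(\lambda_0/N\Lambda)^{C_0}$. Put $K=N\Lambda/(\lambda_0r\epsilon\delta)$, take any $0<\zeta\le K^{-C_2}$, and set*

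$$\gamma=\mu=\zeta,\qquad\alpha=\zeta^2,\qquad\eta=\zeta^3,\qquad0<\tau\le\tfrac12.$$

*If $\nu\le\zeta^2$, then ZO-F2, with any $q\ge2$ and any mini-batch size, satisfies*

$$\Pr\big[\|\mathcal U(\theta_n)-V\|_F\le\epsilon\big]\ge1-\delta\qquad\text{at }n=\lceil C_1\zeta^{-3}\log K\rceil.$$

Appendix B gives the proof. With the largest allowed $r$ and $\zeta$, the number of steps is polynomial in $N,\Lambda,1/\lambda_0,1/\epsilon,1/\delta$.

**Remark 3.1** (why the FIM stays invertible)**.** The iterates follow a gradient-flow line on $\mathrm U(N)$. A random point of that line lies within $\rho$ of $\Sigma$ with probability of order $\rho^2$, and the line is covered by order $1/\rho$ such points. Hence the whole line misses $\Sigma$ by an inverse-polynomial margin, and (5) applies along it. The lower bound on the preconditioner assumed in [5, Assumption F.3] is thus proved here, with high probability, during the run. The target itself may lie in $\Sigma$.

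### 3.3 Separations from methods without the FIM

The next theorem shows that Theorem 3.2 relies on preconditioning.

**Theorem 3.3** (trap without preconditioning)**.** *For the ideal Clements mesh with $N\ge4$, there are a target $V$ and a point $\bar\theta$ with $\lambda_{\min}(F(\bar\theta))\ge N^{-C}$ for which the following holds. Start anywhere within $N^{-C}$ of $\bar\theta$, with learning rate $\eta\le N^{-C}$. Run full-batch gradient descent, or full-batch ZO-I with exact directional derivatives. Then, with probability at least $0.99$,*

$$\mathcal L(\theta_t)\ge1/101\quad\text{for all }t\ge0.$$

Appendix C gives the proof. From random starts near the same $\bar\theta$, ZO-F2 reaches the same target in polynomially many steps.

We next remove the assumption of a good start. The comparison is now with all algorithms that see only the training losses and their first two derivatives.

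**Theorem 3.4** (uncalibrated hardware)**.** *Use the basis data.*

*(a) Consider the Clements mesh with $N$ even and sufficiently large, $Q_{\rm in}=Q_{\rm out}=I$, and $\Phi(\theta)=\theta+o$, where $o$ is hidden and uniform on $[0,2\pi)^d$. Let $V$ be the cyclic shift by $N/2$. Suppose that a query returns all per-sample losses with their gradients and Hessians, rounded to the nearest multiple of $2^{-n_b}$ for an integer $0\le n_b\le N/30$. Every randomized algorithm with at most $e^{N/15}$ queries returns a point with $\mathcal L\ge N-1$, with probability at least $1-e^{-N/100}$.*

*(b) Suppose that Assumption 2.1 holds and that each phase is an increasing function of its own control only. For every target, an FIM-based warm-up that uses the layout, followed by ZO-F2, reaches $\|\mathcal U(\theta)-V\|_F\le\epsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(N,\Lambda,1/\epsilon,1/\delta)$ evaluations of $f$, with $O(\log(N\Lambda/\epsilon\delta))$ bits per output coordinate.*

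Appendix D gives the proof. Part (b) covers every device in part (a).

### 3.4 Practical considerations

**FIM-based warm-up:** In an ideal mesh, the entry $F_{ij}$ is the fraction of the power leaving phase shifter $i$ that reaches a later phase shifter $j$. The FIM therefore acts as a set of internal power monitors. The warm-up uses one normalized entry per MZI to bring that MZI close to the cross state, but not exactly to it.

**Fabrication errors:** Sufficiently small inverse-polynomial coupler errors and losses change the output by at most $\nu$. They can be counted as readout errors in Assumption 2.1.

## 4 Conclusion

For learning a unitary from isotropic data, an inverse-polynomial FIM eigenvalue at a slightly randomized start is enough for ZO-F2 to converge globally in polynomially many steps. The FIM plays two provable roles. As a preconditioner, it avoids local minima that capture plain descent. As a measurement, it finds a good start on hardware whose loss is flat at the available precision.

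## A Proof of Theorem 3.1 (conditioning)

We derive the theorem from three lemmas, which follow it.

Let $a_k<b_k$ be the paths that cross at MZI $k$. Path $a_k$ enters on the upper wire. Let $U^{(j)}$ be the bottom-left $j\times j$ block of $U$, and put

$$\Delta_j=\det U^{(j)},\qquad\Delta_0=1,\qquad\sigma=\min_{1\le j<N}\sigma_{\min}(U^{(j)}),\qquad m=\min_k|\sin\beta_k|.$$

All singular values of $U^{(j)}$ are at most one, so $\min_j|\Delta_j|\le\sigma\le1$. Every partial derivative of $U(\phi)$ of positive order is a product of unitaries and rank-one projections. Its Frobenius norm is therefore at most one.

*Proof.* (a) The claims about $\Sigma$ are Lemma A.2. Let $\rho=\mathrm{dist}(U,\Sigma)$. Moving $\beta_k$ to the nearest multiple of $\pi$ moves $U$ by at most $\frac\pi2|\sin\beta_k|$ and lands in $\Sigma$. Thus $m\ge\rho/2$.

Next, take $j$ and a unit vector $v\in\mathrm{span}(e_1,\dots,e_j)$ attaining $\sigma$. A plane rotation by the angle $\arcsin\sigma$ sends $Uv$ into the top $N-j$ wires. It moves $U$ by at most $3\sigma$ and makes $\Delta_j=0$. By Lemma A.2, $\sigma\ge\rho/3$. Lemma A.3 now gives (5).

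(b) By invariance, $U$ has the same law as $U(I+\mathrm iH)(I-\mathrm iH)^{-1}$, where $H$ is independent and uniform in the unit ball of Hermitian matrices. Condition on $U$ and apply Lemma B.2 with $S=\Sigma$ and $s=0$.

(c) A real orthonormal basis of the tangent space at $U$ is a complex orthonormal basis of $\mathbb C^{N\times N}$. Hence the map $\dot U\mapsto\dot U_{N1}$ on that space has Hilbert–Schmidt norm one, and $\|\nabla U_{N1}\|^2\ge\lambda_{\min}(F)$. Following the first column in the proof of Lemma A.1 gives

$$U_{N1}=e^{\mathrm i\psi_N}\prod_{k:\,a_k=1}e^{\mathrm i\chi_k}\frac{e^{\mathrm i\beta_k}-1}{2\mathrm i}.$$

This has mean square $2^{1-N}$ and involves $2N-1$ phases, each with frequency $0$ or $1$. Parseval's identity gives the claim. □

**Lemma A.1** (one triangular matrix for all stages)**.** *Suppose that all $s_k\ne0$, and put $U_k=T_k\cdots T_1$. There is a unit upper triangular matrix $Z=(z_1,\dots,z_N)$ such that, for all $j$ and $k$, the last nonzero entry of $U_kz_j$ lies on the wire occupied by path $j$ after MZI $k$. Moreover,*

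$$|\Delta_j|=\prod_{k:\,a_k\le j<b_k}|s_k|.\tag6$$

*The first $j-1$ entries of $z_j$ are $-(U^{(j-1)})^{-1}v_j$, where $v_j$ consists of the last $j-1$ entries of $Ue_j$. By continuity, (6) holds for all $\phi$.*

*Proof.* Call the last nonzero entry the *pivot*. Start with $Z=I$ and suppose that the property holds through stage $k-1$. On wires $w_k,w_k+1$, the vectors $U_{k-1}z_{a_k}$ and $U_{k-1}z_{b_k}$ have entries $(p,0)$ and $(y,p')$ with $p,p'\ne0$.

Adding a multiple of $z_{a_k}$ to $z_{b_k}$ lets us choose $y$ freely. It keeps $Z$ unit upper triangular. It also preserves all earlier pivots, because path $a_k$ has been above path $b_k$ so far. By (1), the second entry of $T_k(y,p')^{\mathsf T}$ vanishes exactly when

$$y=-e^{-\mathrm i\chi_k}c_kp'/s_k.\tag7$$

With this choice, the new pivots are $e^{\mathrm i\beta_k/2+\mathrm i\chi_k}s_kp$ for path $a_k$ and $-e^{\mathrm i\beta_k/2}p'/s_k$ for path $b_k$. They lie on the required wires, and the other pivots are unaffected. This completes the induction. Note that the property forces (7) at every stage for the final $Z$ as well.

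Path $j$ ends on wire $N+1-j$. Let $\tilde U$ be $U$ with its rows reversed. Then $L=\tilde UZ$ is lower triangular, with the final pivots on its diagonal up to phases. The product of the first $j$ diagonal entries gives (6). The vanishing of the last $j-1$ entries of $Uz_j$ gives the formula for $z_j$. □

**Lemma A.2** (singular set)**.** *The set $\Sigma$ has the dimension and the algebraic description in Theorem 3.1(a). It contains every unitary with some $\Delta_j=0$.*

*Proof.* A diagonal unitary inserted anywhere in the mesh can be pushed to the output, because

$$T(\beta,\chi)\,\mathrm{diag}(e^{\mathrm ia},e^{\mathrm ib})=e^{\mathrm ib}\,T(\beta,\chi+a-b).\tag8$$

If $\sin\beta_k=0$, then $T(\beta_k,\chi_k)$ is a diagonal unitary times $T(\beta_k,0)$. Thus $\chi_k$ can be eliminated as well, and $\dim\Sigma\le d-2$.

We next check that the mesh realizes every unitary. If all $\Delta_j\ne0$, define $Z$ by the formula in Lemma A.1. Order its columns as the paths are ordered after stage $k$, and let $U_k^*$ be their Gram–Schmidt orthonormalization. Then $U_0=I$, and $U_kU_{k-1}^*$ acts only on wires $w_k,w_k+1$. The matrix $UU_M^*$ is unitary and triangular, hence diagonal. Every $2\times2$ unitary is a diagonal unitary times a matrix (1), so (8) puts $U$ in the form (2). Density and compactness extend this to all $U$.

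The vectors $\tilde z_j=\Delta_{j-1}z_j$ are polynomials of degree $j-1$ in $U$. Let $I_k$ be the list of paths above MZI $k$, in wire order, and set

$$P_k=\det\big([\tilde z_{I_k},\tilde z_{a_k}]^*[\tilde z_{I_k},\tilde z_{b_k}]\big),\qquad P=\prod_{j<N}\Delta_j\prod_kP_k.$$

Each $P_k$ has degree at most $N^2$, so $\deg P\le N^4$. By (6), some $\Delta_j$ vanishes exactly when some $s_k$ does.

Suppose that no $s_k$ vanishes, and multiply both matrices in $P_k$ by $U_{k-1}$. The first becomes supported on the top $w_k$ rows. The top $w_k\times w_k$ blocks of both are triangular, with last diagonal entries proportional to $p$ and $y$. Hence $P_k$ is a nonzero multiple of $y$, which vanishes exactly when $c_k=0$ by (7). Therefore $\Sigma=\{P=0\}$. □

**Lemma A.3** (inverse Jacobian)**.** *For an ideal universal mesh, $\lambda_{\min}(F)\ge c\,\sigma^6m^2/N^8$.*

*Proof.* Assume $m>0$, and differentiate along any direction $\dot\phi$. Lemma A.1 gives $\|z_j\|\le\sqrt2/\sigma$. Differentiating the vanishing entries of $Uz_j$ gives

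$$\|\dot z_j\|\le\sqrt2\,\sigma^{-2}\|\dot U\|_F.$$

With $L=\tilde UZ$, the leading $j\times j$ blocks satisfy $L_{[j]}^{-1}=Z_{[j]}^{-1}\tilde U_{[j]}^{-1}$. Row $j$ of $L^{-1}$ is thus the last row of $\tilde U_{[j]}^{-1}$ padded with zeros, and has norm at most $1/\sigma$. Since $Z^{-1}=L^{-1}\tilde U$, we get $\|Z^{-1}\|\le\sqrt N/\sigma$. Consequently,

$$\sqrt2\,\|\dot ZZ^{-1}\|_F\le\kappa:=2N\sigma^{-3}\|\dot U\|_F.$$

For a fixed permutation matrix $\Pi_k$, the matrix $R_k=U_kZ\Pi_k$ is upper triangular and invertible. With $\Omega_k=\dot U_kU_k^*$,

$$\dot R_kR_k^{-1}=\Omega_k+U_k\dot ZZ^{-1}U_k^*.$$

The left side is upper triangular and $\Omega_k$ is skew-Hermitian. Hence the off-diagonal part of $\Omega_k$ has norm at most $\kappa$, for every $k$.

It remains to control the diagonal. We have $\Omega_0=0$ and $\Omega_k=\dot T_kT_k^*+T_k\Omega_{k-1}T_k^*$. Only the two diagonal entries on the wires of MZI $k$ change, say from $\mathrm i(\omega_1,\omega_2)$ to $\mathrm i(\omega_1',\omega_2')$. Let $O$ be the real rotation in (1). Conjugating the $2\times2$ block of the recursion by $O$ gives

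$$\mathrm i\,O^{\mathsf T}\begin{pmatrix}\omega_1'&0\\0&\omega_2'\end{pmatrix}O=\frac{\dot\beta_k}2\begin{pmatrix}\mathrm i&-1\\1&\mathrm i\end{pmatrix}+\mathrm i\begin{pmatrix}\omega_1+\dot\chi_k&0\\0&\omega_2\end{pmatrix}+E,\qquad\|E\|_F\le2\kappa.$$

The real part gives $|\dot\beta_k|\le C\kappa$. The imaginary off-diagonal part gives $|c_ks_k(\omega_1'-\omega_2')|\le C\kappa$. The diagonal then shows that $\omega_1'$, $\omega_2'$, and $\omega_1+\dot\chi_k$ are all within $C\kappa/m$ of $\omega_2$.

These errors only add up over the MZIs. All diagonal entries of all $\Omega_k$, and all $\dot\chi_k$, are therefore at most $CN^2\kappa/m$ in modulus. The same holds for $\dot\psi_j$, since $(\dot UU^*)_{jj}=\mathrm i\dot\psi_j+(\Omega_M)_{jj}$. Thus $\|\dot\phi\|\le CN^4\sigma^{-3}m^{-1}\|\dot U\|_F$. □

## B Proof of Theorem 3.2 (global convergence)

After rotating the inputs, the outputs, and $V$, we may assume $Q_{\rm in}=Q_{\rm out}=I$. We write $A\lesssim B$ for $A\le K^CB$, where $C$ does not depend on $C_2$. The first two derivatives of $\mathcal U$ are $\lesssim1$.

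The orthogonal projection of $V-U$ onto the tangent space at $U$ is

$$X(U)=\tfrac12(V-UV^*U).$$

If $F$ is invertible, then $J$ maps onto that tangent space, and (3) gives

$$-JF^{-1}\nabla\mathcal L=X(\mathcal U(\theta)).\tag9$$

On $\mathrm U(N)$, the field $X$ is $1$-Lipschitz and has norm at most $\sqrt N$. Its flow $\Psi_s$ is therefore $e^{|s|}$-Lipschitz. Direct differentiation verifies that

$$\Psi_s(U)=V(V^*U+aI)(I+aV^*U)^{-1},\qquad a=\tanh(s/2).\tag{10}$$

*Proof.* Put $s_*=C_1\log K$ and $U(s)=\Psi_s(\mathcal U(\theta_0))$. Condition on a $\theta_0$ satisfying Lemma B.1, and take $\rho$ from that lemma. By (5), there is $\lambda\in(0,1]$ with $1/\lambda\lesssim1$ such that $F(\theta)\succeq\lambda I$ whenever $\mathcal U(\theta)$ is within $\rho$ of $\{U(s):0\le s\le s_*+1\}$. Also $F\preceq\bar\lambda I$ everywhere, with $\bar\lambda=\Lambda^2N^2$.

Write $F_t=F(\theta_t)$ and $J_t=D\mathcal U(\theta_t)$, and define

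$$\hat F_t=W_t^{-\mathsf T}\hat G_tW_t^{-1},\qquad Y_t=W_t^{-\mathsf T}\hat G_t^{\rm agg}W_t^{-1},\qquad\tilde F_{t+1}=(1-\alpha)\hat F_t+\alpha Y_t.$$

By (4), for $t\ge1$,

$$W_tW_t^{\mathsf T}=(\gamma I+\hat F_t)^{-1},\qquad\hat G_t=I-\gamma W_t^{\mathsf T}W_t.\tag{11}$$

If clipping is inactive at step $t$, then $\hat F_{t+1}=\tilde F_{t+1}$.

Call a time $t\le n$ *good* if the following three conditions hold:

1. $\|\mathcal U(\theta_t)-U(\eta t)\|_F\le\rho$.
2. $\frac\lambda2I\preceq\hat F_t\preceq2\bar\lambda I$.
3. Clipping was inactive at all steps before $t$.

Time $0$ is good. Let $t_*$ be the first time that is not good. Write $1_t=1\{t<t_*\}$, and let $\|\cdot\|_4$ denote the $L^4$ norm of a random vector or matrix.

**Step 1: one-step errors.** At a good time, $\|W_t\|,\|W_t^{-1}\|\lesssim1$. With exact directional derivatives, the estimators are conditionally unbiased, because $\mathbb E[u_iu_i^{\mathsf T}]=I$ and the $u_i$ are independent. Each actual difference quotient differs from the exact derivative by $\lesssim\mu\|u_i\|^2+\nu/\mu$. Hence

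$$Y_t=F_t+\Xi_t+E_t,\qquad\hat g_t=W_tW_t^{\mathsf T}\nabla\mathcal L(\theta_t)+\xi_t+e_t.$$

Here $1_t\Xi_t$ and $1_t\xi_t$ are martingale differences with $L^8$ norms $\lesssim1$. The terms $1_tE_t$ and $1_te_t$ have $L^8$ norms $\lesssim\zeta$. These bounds follow from Gaussian moments, and averaging makes them uniform in $q$ and the batch size.

**Step 2: tracking the FIM.** For $1\le t\le t_*$, unrolling the average gives $\tilde F_t=\bar F_t+N_t$, where

$$\bar F_t=(1-\alpha)^tI+\alpha\sum_{j<t}(1-\alpha)^{t-1-j}F_j,\qquad N_t=\alpha\sum_{j<t}(1-\alpha)^{t-1-j}1_j(\Xi_j+E_j).$$

The convex combination $\bar F_t$ has its spectrum in $[\lambda,\bar\lambda]$. Burkholder's inequality gives

$$\|N_t\|_4\lesssim\sqrt\alpha+\zeta\lesssim\zeta.\tag{12}$$

Since $\|1_j(F_{j+1}-F_j)\|_4\lesssim\eta$, we also have $\|1_t(\bar F_t-F_t)\|_4\lesssim(1-\alpha)^t+\eta/\alpha$. With (11), this yields

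$$\|1_t(W_tW_t^{\mathsf T}-F_t^{-1})\|_4\lesssim(1-\alpha)^t+\zeta.\tag{13}$$

The bound (13) is immediate for $t=0$.

**Step 3: tracking the flow.** Taylor's theorem, (9), and (13) give

$$\mathcal U(\theta_{t+1})=\mathcal U(\theta_t)+\eta X(\mathcal U(\theta_t))-\eta J_t\xi_t+\eta r_t,\qquad\|1_tr_t\|_4\lesssim(1-\alpha)^t+\zeta.$$

The sequence $U(\eta t)$ satisfies the same Euler recursion with error $\lesssim\eta^2$ per step. Put

$$D_t=\big\|1\{t\le t_*\}\,(\mathcal U(\theta_t)-U(\eta t))\big\|_4.$$

Sum the two recursions and apply Burkholder's inequality to $\eta\sum_j1_jJ_j\xi_j$. For $t\le n$, we obtain

$$D_t\le\eta\sum_{j<t}D_j+K^C\big(\sqrt\eta+\eta/\alpha+\zeta\big).$$

Since $e^{\eta n}\lesssim1$, Grönwall's inequality gives $D_t\lesssim\zeta$.

**Step 4: all times are good.** At a good time $t-1$, (11) gives $\hat G_{t-1}\succeq\frac34I$ when $C_2$ is large. As $\tau\le\frac12$, clipping at that step requires

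$$\alpha\|W_{t-1}^{\mathsf T}(Y_{t-1}-\hat F_{t-1})W_{t-1}\|\ge\tfrac14.$$

The event $t_*=t$ therefore requires this inequality, or $\|N_t\|>\lambda/2$, or a deviation from the flow larger than $\rho$. By Markov's inequality, each has probability $\lesssim\zeta^4$ on $\{t\le t_*\}$.

Summing over $n\lesssim\zeta^{-3}$ times gives $\Pr[t_*\le n]\lesssim\zeta$. This is at most $\delta/2$ for large $C_2$. If time $n$ is good, then $\|\mathcal U(\theta_n)-V\|_F\le\rho+\epsilon/2\le\epsilon$. □

**Lemma B.1** (a random flow line is safe)**.** *For suitable $C_0,C_1$, there is $\rho\le\epsilon/2$ with $1/\rho\lesssim1$ such that, with probability at least $1-\delta/2$,*

$$\mathrm{dist}(U(s),\Sigma)\ge2\rho\quad(0\le s\le s_*+1),\qquad\|U(s)-V\|_F\le\epsilon/2\quad(s\ge s_*).$$

*Proof.* In Lemma B.2, take $\bar U=\mathcal U(\bar\theta)$ and choose $A$ so that $D\Gamma(0)=D\mathcal U(\bar\theta)$. Then $\|A\|\le\Lambda N$ and $\|A^{-1}\|\le2/\sqrt{\lambda_0}$.

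The map $g=\Gamma^{-1}\circ\mathcal U$ has $g(\bar\theta)=0$ and $Dg(\bar\theta)=I$. Its second derivative is at most $(N\Lambda/\lambda_0)^C$ wherever $\|\mathcal U-\bar U\|_F\le1$. For large $C_0$, we thus have $\|Dg-I\|\le1/d$ on the initial ball. There, $g$ is injective, has Jacobian determinant at least $1/4$, and takes values in the ball of radius $(1+1/d)r$. The density of $g(\theta_0)$ is at most $4e$ times the uniform density on that ball. Lemma B.2 therefore applies to $\mathcal U(\theta_0)$ with an extra factor $4e$.

First take $S=\{U:\det(U+V)=0\}$, which has dimension at most $d-1$. With probability at least $1-\delta/4$, every eigenvalue $z$ of $V^*\mathcal U(\theta_0)$ has $|1+z|\ge\rho'$, where $1/\rho'\lesssim1$. Under (10), the quantity $(z-1)/(z+1)$ is multiplied by $e^{-s}$. Thus

$$\|U(s)-V\|_F\le4\sqrt N\,e^{-s}/\rho'.$$

This gives the second claim and fixes $C_1$.

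Next take $S=\Sigma$ and a grid on $[0,s_*+1]$ with spacing $\rho/\sqrt N$. If the flow line comes within $2\rho$ of $\Sigma$, then it is within $3\rho$ at a grid time. There are $\lesssim1/\rho$ grid times, and each has probability $\lesssim\rho^2$. A sufficiently small inverse power of $K$ as $\rho$ makes the total at most $\delta/4$. □

**Lemma B.2** (tubes)**.** *Let $S\subset\mathrm U(N)$ be the zero set of a polynomial of degree at most $N^4$ in the entries and their conjugates, with $\dim S\le d-p$ and $p\in\{1,2\}$. Let $\bar U\in\mathrm U(N)$, and let $A$ be a linear isomorphism from $\mathbb R^d$ to the Hermitian matrices. Put $\Gamma(v)=\bar U(I+\mathrm iAv)(I-\mathrm iAv)^{-1}$. If $v$ is uniform in the centered ball of radius $r\le1$, then for $s\ge0$,*

$$\Pr[\mathrm{dist}(\Psi_s(\Gamma(v)),S)\le\rho]\le(R^C\rho)^p,\qquad R=Ne^s(1+\|A\|+\|A^{-1}\|)/r.$$

*Proof.* We use the following result [22, Theorem 1.1]. If $S'\subset\mathbb R^d$ is the common zero set of real polynomials of degree at most $D$, and $\dim S'\le d-p$, then

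$$\Pr[\mathrm{dist}(v,S')\le h]\le4\Big(\frac{4dDh}r\Big)^p\Big(1+\frac{(4D+1)h}r\Big)^{d-p}.\tag{14}$$

The map $\Psi_s\circ\Gamma$ is a diffeomorphism onto an open subset of $\mathrm U(N)$. By (10), it is an affine matrix function of $v$ times the inverse of another, everywhere invertible, affine matrix function. Clearing denominators shows that $S'=(\Psi_s\circ\Gamma)^{-1}(S)$ satisfies these hypotheses with $D=2N^5$.

We may assume $R^C\rho\le1$. If $\Psi_s(\Gamma(v))$ is within $\rho$ of $S$, then $\Gamma(v)$ is within $e^s\rho$ of some $U'\in\Psi_{-s}(S)$. The inverse chart is

$$\mathrm iA\Gamma^{-1}(U)=I-2(I+\bar U^*U)^{-1},$$

and $\|(I+\bar U^*\Gamma(v))^{-1}\|\le R$. By the resolvent identity, $U'$ lies in the chart and $\|\Gamma^{-1}(U')-v\|\le4R^4\rho$. Apply (14) with $h=4R^4\rho$. □

## C Proof of Theorem 3.3 (trap without preconditioning)

Here $\lesssim$ hides a factor $N^C$. All radii below are inverse powers of $N$, each chosen sufficiently small given the previous ones.

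*Proof.* Call the MZIs on $(1,2)$ the top row, those on $(N-1,N)$ the bottom row, and the others inner. Let $x$ and $y$ be the vectors of half-angles $\beta_k/2$ in the top and bottom rows.

The path that leaves one top-row MZI on wire $1$ enters the next one on wire $1$. The intervals $[a_k,b_k)$ of the top row therefore partition $[1,N)$. The same holds for the bottom row. So each product (6) has exactly one factor from each of these rows. By unitarity, $|U_{1N}|=|\Delta_{N-1}|$, and hence

$$|U_{N1}|+|U_{1N}|\le2\|x\|\|y\|\le\|x\|^2+\|y\|^2.\tag{15}$$

**Step 1: a local minimum.** Let $\phi^\times$ have all inner MZIs in the cross state and all other phases zero. The vector $v(\phi)=(I-e_1e_1^{\mathsf T})U(\phi)e_1$ vanishes whenever $x=0$. At $\phi^\times$, its derivative in $x_k$ is the output produced by injecting unit amplitude into wire $2$ just after MZI $k$.

That light travels down to wire $N-1$ and back, and needs $2N-4$ layers to meet the top row again. Since $2N-4>N-1$, different injections leave on different wires. The derivative of $v$ in $x$ is thus an isometry at $\phi^\times$. Within some radius $r_1$ of $\phi^\times$, it follows that $\|v(\phi)\|\ge\|x\|/2$. The same argument applies to $Ue_N$ and $y$.

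Obtain $\phi^\circ$ from $\phi^\times$ by setting the inner phases $\beta_k$ to $\pi-r_1/(2N)$. The matrix $U^\circ=U(\phi^\circ)$ fixes $e_1$ and $e_N$. Within $r_1/2$ of $\phi^\circ$,

$$\|x\|^2+\|y\|^2\le4\|U-U^\circ\|_F^2.\tag{16}$$

Let $V$ be $U^\circ$ times the rotation by $a=1/10$ in the $(e_1,e_N)$ plane. Then $\mathcal L(\phi^\circ)=2-2\cos a>1/101$. Put $h=\mathcal L-\mathcal L(\phi^\circ)$. Expanding $\mathcal L=N-\mathrm{Re}\,\mathrm{tr}(V^*U)$ and using (15) and (16) gives

$$h\ge\frac{\cos a}2\|U-U^\circ\|_F^2-\sin a\,(|U_{N1}|+|U_{1N}|)\ge\frac1{11}\|U-U^\circ\|_F^2.\tag{17}$$

**Step 2: a gradient inequality.** On the slice $x=y=0$, the mesh takes values in $\mathrm U(1)\times\mathrm U(N-2)\times\mathrm U(1)$. The last $N-2$ layers of inner MZIs form a universal mesh on the inner wires. At $\phi^\circ$, this smaller mesh has $1/m\lesssim1$, and $\sigma\ge1/2$ by (6). By Lemma A.3 and the outer output phases, the derivative of the slice map has a right inverse of norm $\lesssim1$.

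Take $\phi$ within a radius $r_2$ of $\phi^\circ$. Setting $x=y=0$ moves it by $\lesssim\sqrt{h(\phi)}$, by (16) and (17). The quantitative inverse function theorem on the slice then gives $\phi'$ with

$$U(\phi')=U^\circ,\qquad\|\phi-\phi'\|\lesssim\sqrt{h(\phi)}.$$

By (17), $\phi'$ is a local minimum, so $\nabla h(\phi')=0$. Third-order Taylor expansion on the segment gives

$$\big|\nabla h(\phi)^{\mathsf T}(\phi-\phi')-2h(\phi)\big|\lesssim h(\phi)^{3/2}.$$

For small $r_2$, this implies $\nabla h(\phi)^{\mathsf T}(\phi-\phi')\ge h(\phi)$. Also $\|\nabla h(\phi)\|\lesssim\|\phi-\phi'\|$. Hence there is $A\lesssim1$ such that $\nabla h$ is globally $A^2$-Lipschitz and, on the ball of radius $r_2$,

$$\sqrt h/A\le\|\nabla h\|\le A\sqrt h.\tag{18}$$

**Step 3: the iterates stay in the ball.** Both methods use an unbiased $\hat g$ with $\mathbb E\|\hat g\|^2\le(d+2)\|\nabla h\|^2$. From a point of the ball, the next value of $h$ is at most

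$$h-\eta\nabla h^{\mathsf T}\hat g+\tfrac12A^2\eta^2\|\hat g\|^2.$$

By (18), this expression is nonnegative. For $\eta\le1/(A^2(d+2))$, its mean is at most $(1-\eta/(2A^2))h$.

Let $1_t$ indicate that the iterates have stayed in the ball through time $t$. Then $\mathbb E[1_th(\theta_t)]\le(1-\eta/(2A^2))^th(\theta_0)$, and so

$$\mathbb E\sum_t1_t\,\eta\|\hat g_t\|\lesssim\sqrt{h(\theta_0)}\lesssim\|\theta_0-\phi^\circ\|.$$

If $\theta_0$ is within a radius $r_3$ of $\phi^\circ$, Markov's inequality bounds the probability of ever leaving the ball by $0.01$. Inside the ball, $\mathcal L\ge1/101$ by (17).

**Step 4: a well-conditioned start.** Obtain $\bar\theta$ from $\phi^\circ$ by setting $\beta_k=r_3/(2N)$ in the top and bottom rows. It lies within $r_3/2$ of $\phi^\circ$, and $1/m\lesssim1$. Each product (6) has only two small factors, and its inner factors multiply to at least $1/2$. Thus $1/\sigma\lesssim1$, and Lemma A.3 gives $\lambda_{\min}(F(\bar\theta))\ge N^{-C}$. □

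## D Proof of Theorem 3.4 (uncalibrated hardware)

### D.1 Lower bound

*Proof of (a).* Write $Ve_j=e_{j'}$, so that $|j'-j|=N/2$. The $j$-th loss is $N(1-\mathrm{Re}\,U_{j'j})$. Call an answer *flat* if every reported loss equals $N$ and every reported derivative equals zero.

For a fixed query $\theta$, the phases $\theta+o$ are uniform. By Lemma D.1 and Markov's inequality, the answer fails to be flat with probability at most $CN^54^{n_b}e^{-N/8}$.

Fix the algorithm's random seed and feed it flat answers. Its queries and its output are then independent of $o$. Count the output as one more query. A union bound shows that the true answers at all these points are flat, except with probability

$$CN^5\exp\!\Big(N\Big(\frac1{15}+\frac{\log4}{30}-\frac18\Big)\Big)\le e^{-N/100}$$

for large $N$. In that case the real run coincides with this one, and the loss at its output is at least $N-1$. Averaging over the seed completes the proof. □

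**Lemma D.1** (diffusion of light)**.** *For the Clements mesh with uniform phases and $|j'-j|=N/2$,*

$$\mathbb E\|D^pU_{j'j}\|_F^2\le3(2N+1)^pe^{-N/8},\qquad p=0,1,2.$$

*Proof.* Expand $U_{j'j}$ as a sum over routes through the mesh. Two different routes separate at some MZI, where they take the factors $e^{\mathrm i\beta_k/2}c_k$ and $\pm e^{\mathrm i\beta_k/2}s_k$. These factors are orthogonal in $L^2$ and have mean square $1/2$. So $\mathbb E|U_{j'j}|^2$ is the probability that a walk from $j$, choosing a uniform exit at every MZI, ends at $j'$.

In each layer, record the midpoint $w+\frac12$ of the MZI visited. Record $\frac12$ or $N+\frac12$ on an unpaired boundary wire. This sequence is a simple random walk with $N-1$ steps, reflected at both ends, and hence a $1$-Lipschitz folding of a free walk. It must travel at least $N/2-1$. Hoeffding's inequality bounds the probability by

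$$2\exp\!\Big(-\frac{(N-2)^2}{8(N-1)}\Big)\le3e^{-N/8}.$$

Every Fourier frequency of $U_{j'j}$ is a $0$–$1$ vector with at most $2N+1$ ones. Parseval's identity gives the bounds for the derivatives. □

### D.2 Upper bound

*Proof of (b).* For the ideal mesh, $\partial_iU=\mathrm iUv_iv_i^*$, where $v_i$ is a unit input that puts all its power on phase shifter $i$. The ideal FIM entry is therefore $|v_i^*v_j|^2$, the power transferred between shifters $i$ and $j$. The unknown unitaries do not change the FIM, and $D\Phi$ is a positive diagonal matrix. Hence the device satisfies

$$F_{ij}/\sqrt{F_{ii}F_{jj}}=|v_i^*v_j|^2,\qquad F_{ii}\ge\Lambda^{-2}.\tag{19}$$

For MZI $k$, let $i$ be its external phase shifter. Consider the first later MZI that touches one of its wires. It touches exactly one of them, since two paths never cross twice. Let $j$ be the internal phase shifter of that MZI. Then (19) equals $c_k^2/2$ if the shared wire is $w_k$, and $s_k^2/2$ otherwise. If there is no such MZI, let $j$ be the output phase on wire $w_k$, so that (19) equals $c_k^2$.

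In every case, finite differences on the basis data determine $c_k^2$ to within $1/(20N^2)$. This takes $O(N)$ evaluations with $O(\log(N\Lambda))$ bits per coordinate.

The quantity $c_k^2$ depends only on the control of $\beta_k$ and is $\Lambda$-Lipschitz in it. It takes every value in $[0,1]$ on any interval of length $2\pi\Lambda$. Scan such an interval with spacing $1/(20\Lambda N^2)$, and keep the setting whose estimate is closest to $3/(4N^2)$. Doing this for every MZI gives a point $\bar\theta$ with

$$\frac1{2N^2}\le c_k^2\le\frac1{N^2}\quad\text{for all }k.$$

There $m\ge1/N$, and $\sigma\ge1/2$ by (6). Lemma A.3 gives $\lambda_{\min}(F(\bar\theta))\ge c/(\Lambda^2N^{10})$. Apply Theorem 3.2 with $q=2$, batch size one, and the largest allowed $r$ and $\zeta$. □

## E Limitations and future work

First, the polynomial degrees are large and have not been optimized, and we report no experiments. The hyperparameters in Theorem 3.2 are chosen for the proof. The analysis does not cover the block-diagonal preconditioner or the combination with Adam used in [5].

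Second, we treat one mesh learning a unitary from isotropic data. Nonlinear networks and coupler errors of constant size are outside the model.

Third, Theorem 3.2 alone gives no polynomial bound from uniformly random phases, because of Theorem 3.1(c). The separation in Theorem 3.4 uses the warm-up, which assumes a known layout and no crosstalk. Finding a good start under general crosstalk remains open.

Finally, Theorem 3.3 concerns a specially constructed target and unpreconditioned methods. We do not know whether Hessian preconditioning reaches every target from every polynomially conditioned start.
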